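\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Deterministic Coding in Random Access Communication over Compound Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coding theorems for random access protect every combination of messages by drawing the codebooks at random. This paper studies what is lost when the encoders are deterministic and the error probability must still vanish for every combination. The channel is real and Gaussian, with gains from a finite compound set.

Suppose first that the users send distinct messages from one codebook of power $P$, and that the weakest possible gains are $+1$ and $-1$. If two active users must be resolved, the capacity per user is exactly $\frac12\log\frac{1+\sqrt{1+4P}}{2}$ for every $P$. If $L$ users must be resolved, deterministic coding retains at least a fraction $(1-1/L)^{L-1}$ of the power. This fraction is exact at high signal-to-noise ratio for every even $L$, and its limit $1/e$ is exact as $L$ and $LP$ both grow.

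Suppose next that each user has its own codebook. Among operation regions whose states all lie at the sum capacity, the achievable ones are characterized through assignments of nearly orthogonal subspaces. It follows that the largest common rate of an operation region cannot be computed to within a certain absolute constant, even with unit gains, unit powers and three active users at a time.
\end{abstract}

\begin{IEEEkeywords}
channel coding, compound channel, maximal error probability, random access
\end{IEEEkeywords}

\section{Introduction}

A random access receiver is not told which users are transmitting, and it often does not know their channel gains. It should recover the packets when the load is light enough and announce a collision when it is not. Luo and Ephremides \cite{Luo12} formulated this as a channel coding problem and showed that Shannon's rates remain achievable. Wang and Luo obtained error bounds at finite codeword length \cite{Wang12}, and then treated compound channels by letting the receiver fix an operation region in which it promises to decode \cite{Wang11}.

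The system error probability of \cite{Wang12}\cite{Wang11} is a maximum over all messages, but it is averaged over random codebooks shared with the receiver. Farkas and K\'oi \cite{Farkas15} use deterministic codebooks and average over the messages instead. Private randomness at the encoders can also replace the average over messages \cite{Cai14}. With no averaging at all, the problem changes. Dueck \cite{Dueck78} found a multiple access channel whose capacity region then shrinks. The general converse of Wei and Kosut \cite{Wei21} is centered at the average error capacity and does not measure this loss. For the binary adder channel, a loss in sum rate was established only recently, and its size is unknown \cite{Zhang26}\cite{Yu26}.

This paper investigates the loss on the compound Gaussian channel, in two settings. In the first, all users share one codebook, as in unsourced random access \cite{Polyanskiy17}. With averaging, $L$ active users of power $P$ reach the sum rate $\frac12\log(1+LP)$ \cite{Jin11}. Worst case guarantees have been studied through minimum distance \cite{Ericson88}. One can also decode the sum of the codewords and separate it algebraically \cite{Ordentlich17}, but the sum rate is then at most $\frac12\log(1+P)$. We determine the deterministic capacity for $L=2$ at every power. For even $L$ we show that the sum capacity is $\frac12\log\big(LP(1-1/L)^{L-1}\big)+o(1)$ as $P\to\infty$. The throughput of slotted ALOHA \cite{Massey85} thus reappears as the usable fraction of the power. These converses assume that the weakest gain can occur with either sign.

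In the second setting, each user has its own codebook. We characterize the operation regions in which the sum capacity can be reached in every state. The answer depends on how the active user sets overlap, which is irrelevant for random codebooks. It involves projections that need not commute, and we deduce that no algorithm decides it. Uncomputability has recently been reported for general Gaussian networks \cite{Network26}. Here the channel is the scalar multiple access channel with unit gains, and only the operation region varies.

Several ideas in the proofs are borrowed. Counting small differences of codewords goes back to Erd\H{o}s and Tur\'an \cite{Erdos41}, and averaging over rotations is in the spirit of Sidelnikov \cite{Sidelnikov74}. Resampling from a posterior is standard in estimation \cite{Blau18}. The cost of correlated codeword pairs appears in the exponent of Liu and Hughes \cite{Liu96}, and our moment argument follows one used for subgraph counts \cite{Janson04}. Transportation inequalities were applied to the outputs of good codes in \cite{Polyanskiy14}\cite{Polyanskiy16}.

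\section{Random Access with A Common Codebook over A Compound Channel}
\label{SectionCommon}

Consider $K$ users and a time slot of $N$ symbols. Let $\mathcal H$ be a finite set of nonzero real gains. The state of a slot is a vector $\bv h\in(\mathcal H\cup\{0\})^K$, where $h_k=0$ means that user $k$ is idle. The receiver observes
\begin{equation}
\bv y=\sum_{k=1}^K h_k\bv x_k+\bv z,\qquad \bv z\sim\mathcal N(0,I_N).
\end{equation}
A user knows only whether it is active, and the receiver does not know $\bv h$. Each codeword is a deterministic function of the message. Rates are in nats, and $C(x)=\frac12\log(1+x)$.

An operation region $\mathcal R$ is a set of states. If $\bv h\in\mathcal R$, any output other than the set of transmitted messages is an error. If $\bv h\notin\mathcal R$, the receiver may output either that set or a collision report, and anything else is an error. Following \cite{Wang11}, the system error probability $P_{es}$ is the largest error probability over all states and all messages. Here the probability is over the noise alone.

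In this section we make the following assumptions.
\begin{itemize}
\item All users share a codebook of $M=\lceil e^{Nr}\rceil$ codewords, each with $\|\bv x\|^2\le NP$. Active users send distinct messages.
\item The set $\mathcal H$ contains $+1$ and $-1$, and $|h|\ge1$ for all $h\in\mathcal H$.
\item The region $\mathcal R$ consists of all states with at most $L$ active users, where $2\le L\le K$ and $K$ does not grow with $N$.
\end{itemize}
Let $r^*(L,P)$ be the supremum of the rates $r$ for which $P_{es}\to0$ is possible as $N\to\infty$. None of our bounds depends on $K$ or on the other elements of $\mathcal H$. Define
\begin{equation}
\label{DefD}
D_L(s)=-\frac12\log\left[s\Big(\frac{L-s}{L-1}\Big)^{L-1}\right],\qquad
R_L(P)=\frac1L\min_{0<s\le1}\big[C(sLP)+D_L(s)\big],
\end{equation}
and $\kappa_L=(1-1/L)^{L-1}$. In a random spherical codebook, about a fraction $e^{-ND_L(s)}$ of the $L$-tuples add up to a signal of power only $sLP$. The rate $R_L(P)$ is the largest at which these tuples still fit into a channel of that power, for every $s$.

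\begin{theorem}
\label{ThmAchievable}
Under the assumptions of this section, for all $L\ge2$ and $P>0$,
\begin{equation}
r^*(L,P)\ge R_L(P)\ge\frac1L C(\kappa_LLP).
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{AppAchievable}. For two active users, no codebook does better.

\begin{theorem}
\label{ThmTwo}
Under the assumptions of this section, for every $P>0$,
\begin{equation}
r^*(2,P)=R_2(P)=\frac12\log\frac{1+\sqrt{1+4P}}{2}.
\end{equation}
\end{theorem}

The proof is given in Appendix \ref{AppTwo}. This rate is strictly below the value $\frac14\log(1+2P)$ available with averaging. The gap tends to $3$ dB as $P$ grows.

For more users, Theorem \ref{ThmAchievable} is tight in the following limits.

\begin{theorem}
\label{ThmMany}
Under the assumptions of this section, let $S=LP$.
\begin{enumerate}
\item For every even $L$, we have $Lr^*(L,P)-\frac12\log(\kappa_LS)\to0$ as $S\to\infty$.
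\item We have $Lr^*(L,P)-\frac12\log(S/e)\to0$ as $\min\{L,S\}\to\infty$, with no restriction on the parity of $L$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{AppMany}. The second limit allows $L$ and $S$ to grow at any relative speed, so it covers many users of low individual rate. The loss there is $10\log_{10}e\approx4.34$ dB.

\section{Individual Codebooks in Random Access Communication}
\label{SectionIndividual}

We now give user $k$ its own codebook, with rate $r_k>0$ and codewords satisfying $\|\bv x\|^2\le NP_k$, where $P_k>0$. Messages carry the index of their user, and $\mathcal H$ is any finite set of nonzero gains. An operation region is {\em achievable} if, for every $\delta>0$, there are codebooks of rates at least $r_k-\delta$ with $P_{es}\to0$.

For a state $\bv h\neq\bv0$, put $S(\bv h)=\sum_kh_k^2P_k$. We call the state {\em saturated} if
\begin{equation}
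\sum_{k:\,h_k\ne0}r_k=C(S(\bv h)).
\end{equation}
We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_F$ for the Frobenius norm. All projections are orthogonal projections. The following lemma describes codes that operate near the sum capacity. It holds at every codeword length.

\begin{lemma}
\label{LemmaRigid}
Fix a state $\bv h\ne\bv0$ and let $S=S(\bv h)$. Suppose that the active users have $M_{\bv h}$ message combinations, each decoded with error probability at most $\epsilon$, and that for some $0<\delta\le1$,
\begin{equation}
\label{NearCapacity}
(1-\epsilon)\log M_{\bv h}-\log2\ge N(C(S)-\delta).
\end{equation}
Let $\Sigma_k$ be the covariance matrix of a uniformly chosen codeword of user $k$. Then there are projections $\Pi_k$ for the active users such that
\begin{equation}
\label{Rigid}
\|h_k^2\Sigma_k-S\Pi_k\|_1\le cN\sqrt\delta,\qquad
\Big\|\sum_kh_k^2\Sigma_k-SI\Big\|_1\le cN\sqrt\delta,
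\end{equation}
where $c$ depends only on $S$.
\end{lemma}

The proof is given in Appendix \ref{AppRigid}. A user does not know who else is active, so one matrix $\Sigma_k$ must serve in every state. This leads to the following characterization.

\begin{theorem}
\label{ThmRegion}
Suppose that every state in $\mathcal R$ is saturated and that every user is active in some state of $\mathcal R$. Then $\mathcal R$ is achievable if and only if there are numbers $t_1,\dots,t_K$ with the following properties.
\begin{enumerate}
\item[(a)] Whenever $\bv h\in\mathcal R$ and $h_k\ne0$, we have $t_k=h_k^2P_k/S(\bv h)=r_k/C(S(\bv h))$.
\item[(b)] For every $\eta>0$ there are a dimension $d$ and projections $\Pi_1,\dots,\Pi_K$ on $\mathbb R^d$ such that
\begin{equation}
\label{Assignment}
|\rank\Pi_k-t_kd|\le\eta d\quad\forall k,\qquad
\Big\|\sum_{k:\,h_k\ne0}\Pi_k-I\Big\|_1\le\eta d\quad\forall\bv h\in\mathcal R.
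\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Appendix \ref{AppRegion}. Condition (b) is close to the projective representations of graphs in \cite{Mancinska16}. If users $j\ne k$ are active together in some $\bv h\in\mathcal R$, it gives
\begin{equation}
\label{Overlap}
\tr(\Pi_j\Pi_k)\le\tr\Big[\Pi_k\Big(\sum_{i:\,h_i\ne0}\Pi_i-I\Big)\Big]\le\eta d.
\end{equation}

\begin{corollary}
Let all gains be one and all powers be $P$.
\begin{enumerate}
\item For $L\ge2$, the region in which any $L$ of $L+1$ users are active is not achievable at the common rate $C(LP)/L$.
\item There is a region with $18$ users and nine states of four active users that is achievable at the common rate $C(4P)/4$, although (b) cannot be met by commuting projections. In particular, it cannot be met by dividing time or frequency.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
In the first region, comparing the states that omit $j$ and $k$ gives $\|\Pi_j-\Pi_k\|_1\le2\eta d$. With (\ref{Overlap}), this gives $\rank\Pi_k\le3\eta d$, which contradicts $t_k=1/L$ for small $\eta$.

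For the second region, take the Kochen--Specker set of \cite{Cabello96}. It has $18$ lines in $\mathbb R^4$ forming nine orthogonal bases, with each line in exactly two bases. Let the lines be the users and the bases be the states. Then (\ref{Assignment}) holds with $\eta=0$. On the other hand, a common eigenvector of commuting projections selects a set of users. This set cannot meet every state exactly once, because nine is odd. Hence commuting projections need $\eta\ge1/9$.
\end{IEEEproof}

Finally, let all gains and powers be one. Given a nonempty family $\mathcal E$ of three-element user sets, let $\mathcal R$ consist of the states whose active set belongs to $\mathcal E$. Let $r^*(\mathcal E)$ be the largest common rate at which $\mathcal R$ is achievable. With random codebooks the corresponding rate is $C(3)/3=\frac13\log2$ for every $\mathcal E$.

\begin{theorem}
\label{ThmUndecidable}
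There is an absolute constant $\delta_0>0$ such that no algorithm, given $\mathcal E$, distinguishes the case $r^*(\mathcal E)=\frac13\log2$ from the case $r^*(\mathcal E)\le\frac13\log2-\delta_0$.
\end{theorem}

The proof is given in Appendix \ref{AppUndecidable}. It uses the theorem of Culf and Mastel \cite{Culf25} on quantum graph coloring, which rests on $\mathrm{MIP}^*=\mathrm{RE}$ \cite{Ji20}.

\section{Conclusions}

We studied Gaussian random access with deterministic encoders and a worst case error requirement. For a common codebook and gains of unknown sign, we found the capacity for two active users, and the power loss at high signal-to-noise ratio for an even or a large number of users. For individual codebooks, we characterized the achievable saturated operation regions and showed that recognizing them is undecidable. We have not shown that $r^*(L,P)=R_L(P)$ for $L\ge3$ at finite power, and the high power limit for a fixed odd $L$ also remains open.

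\appendix

We use three standard facts.
\begin{enumerate}
\item[F1.] If $\theta$ is the angle between a fixed nonzero vector and a uniformly random direction in $\mathbb R^N$, then $\Pr\{\sin^2\theta\le a\}\le a^{(N-1)/2}$. Indeed, $\sin^2\theta$ has the Beta$(\frac{N-1}2,\frac12)$ law, which stochastically dominates Beta$(\frac{N-1}2,1)$.
\item[F2.] The Gram matrix $\Gamma$ of $j<N$ independent uniform unit vectors in $\mathbb R^N$ has density proportional to $(\det\Gamma)^{(N-j-1)/2}$ on the correlation matrices \cite{Muirhead82}. For fixed $j$ the normalizing constant is $e^{o(N)}$, since $\det\Gamma$ is continuous with maximum one.
\item[F3.] On a single-user Gaussian channel with signal-to-noise ratio at most $x$, codes of a fixed rate above $C(x)$ have average probability of correct decoding tending to zero \cite{Shannon59}.
\end{enumerate}

\subsection{Proof of Theorem \ref{ThmAchievable}}
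\label{AppAchievable}

The arithmetic-geometric mean inequality gives $D_L(s)\ge0$. Hence
\[
(1+sLP)e^{2D_L(s)}=e^{2D_L(s)}+LP\Big(\frac{L-1}{L-s}\Big)^{L-1}\ge1+\kappa_LLP,
\]
which proves the second inequality of the theorem.

Fix $0<r<R_L(P)$. Draw the codewords independently and uniformly from the sphere of radius $\sqrt{NP}$. A {\em configuration} $c$ is a set of at most $K$ messages with a gain from $\mathcal H$ attached to each. Let $\bv v_c$ be the corresponding weighted sum of codewords. For a subset $J$ of $c$, let $\bv v_J$ be the partial sum and $p_J=\|\bv v_J\|^2/N$.

{\bf Step I:} Separation

If $c\ne c'$, some codeword appears in $\bv v_c-\bv v_{c'}$ with a coefficient of magnitude at least $d_0$, the smallest gap in $\mathcal H\cup\{0\}$. Condition on the other codewords. For $\alpha<d_0\sqrt P$, F1 gives
\[
\Pr\{\|\bv v_c-\bv v_{c'}\|\le\alpha\sqrt N\}\le\big(\alpha/(d_0\sqrt P)\big)^{N-1}.
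\]
There are $O(M^{2K})$ pairs. So for a small fixed $\alpha>0$, with probability tending to one,
\begin{equation}
\label{Separation}
\|\bv v_c-\bv v_{c'}\|>\alpha\sqrt N\qquad\forall c\ne c'.
\end{equation}

{\bf Step II:} The decoder

Fix $0<\eta<\min\{\alpha^2/2,(R_L(P)-r)/3\}$. A configuration $c$ of at most $L$ messages is {\em accepted} if $\|\bv y-\bv v_c\|^2\le N(1+\eta)$ and, for every nonempty $J\subseteq c$, the angle $\theta_J$ between $\bv v_J$ and $\bv y-\bv v_{c\setminus J}$ satisfies
\begin{equation}
\label{AngleTest}
\sin^2\theta_J\le\frac{e^{2\eta}}{1+p_J}.
\end{equation}
If exactly one configuration is accepted, the receiver outputs its messages. Otherwise it reports a collision.

For the transmitted configuration, $\sin^2\theta_J\le\|\bv z\|^2/\|\bv v_J+\bv z\|^2$. So if it has at most $L$ messages, it is accepted with probability tending to one, uniformly over the codewords.

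Let $f(c,c')$ be the probability, over the noise, that $c'$ is accepted when $c$ is sent. It remains to make $\sum_{c'\ne c}f(c,c')$ small for all $c$. This controls both kinds of error. By the distance test and a Chernoff bound, there is $0<\gamma\le\eta$ such that (\ref{Separation}) implies $f(c,c')\le e^{-\gamma N}$ for all $c'\neq c$. We may therefore work with $\tilde f=\min\{f,e^{-\gamma N}\}$.

{\bf Step III:} Configurations with fresh codewords

Condition on the codewords of a message set $F$ containing the messages of $c$. Let $J$ be the part of $c'$ outside $F$, and suppose $j=|J|\ge1$. The vector $\bv v_J$ is rotation invariant and independent of $\bv y-\bv v_{c'\setminus J}$. By (\ref{AngleTest}) and F1,
\begin{equation}
\label{Fresh}
\E[f(c,c')\mid F]\le e^{\eta N}\,\E\big[(1+p_J)^{-(N-1)/2}\big]\le e^{\eta N-NjR_L(P)+o(N)},
\end{equation}
where the second inequality is justified as follows.

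For $j=1$ it holds because $p_J\ge P$ and $C(P)\ge R_L(P)$. For $j\ge2$, let $\bv g$ list the gains in $J$, let $\Gamma$ be the normalized Gram matrix of its codewords, and put $s=\bv g^T\Gamma\bv g/\|\bv g\|^2$. Then $p_J\ge sjP$. Apply Hadamard's inequality in an orthonormal basis that begins with $\bv g/\|\bv g\|$. Since $\tr\Gamma=j$, this gives $\det\Gamma\le e^{-2D_j(s)}$. Thus for $s\le1$,
\[
\frac12\log\frac{1+p_J}{\det\Gamma}\ge C(sjP)+D_j(s)\ge jR_j(P).
\]
For $s>1$ the left side is at least $C(jP)\ge jR_j(P)$. Moreover $R_j(P)\ge R_L(P)$, because $C(sjP)/j$ and $D_j(s)/j$ are nonincreasing in $j$ for $s\le1$. Now F2 gives (\ref{Fresh}).

{\bf Step IV:} High moments

Fix an integer $n$ and expand
\[
\E\Big[\Big(\sum_{c'\ne c}\tilde f(c,c')\Big)^n\Big]=\sum_{c_1,\dots,c_n}\E\prod_{i=1}^n\tilde f(c,c_i).
\]
Let $F$ consist of the messages in $c,c_1,\dots,c_{n-1}$, condition on their codewords, and sum over $c_n$. There are $O(1)$ choices of $c_n$ inside $F$, each contributing at most $e^{-\gamma N}$. There are $O(M^j)$ choices with $j\ge1$ messages outside $F$. By (\ref{Fresh}), these contribute at most $e^{-2\eta N+o(N)}$ in total. Repeating the argument for $c_{n-1},\dots,c_1$ shows that the moment is $O(e^{-n\gamma N})$.

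By Markov's inequality, the sum exceeds $e^{-\gamma N/2}$ with probability $O(e^{-n\gamma N/2})$. There are $O(e^{NKr})$ configurations $c$. Taking $n>2Kr/\gamma$, we obtain a codebook that satisfies (\ref{Separation}) and makes all these sums at most $e^{-\gamma N/2}$. For this codebook $P_{es}\to0$.

\subsection{Proof of Theorem \ref{ThmTwo}}
\label{AppTwo}

The following lemma says that any distribution can be correlated with itself at least as cheaply as a Gaussian one.

\begin{lemma}
\label{LemmaCoupling}
Let $T$ take finitely many values, and let $\bv v=\bv v(T)\in\mathbb R^N$ satisfy $\E\|\bv v\|^2\le NV$. For $\tau\ge0$, put $\bv u=\sqrt\tau\,\bv v+\bv z$ with independent standard Gaussian noise. Let $T'$ be a conditionally independent copy of $T$ given $\bv u$, and let $\bv v'=\bv v(T')$. For every $0<\rho<1$ there is $\tau\le\rho/((1-\rho)V)$ such that
\begin{equation}
\E\|\bv v-\bv v'\|^2\le2NV(1-\rho),\qquad I(T;T')\le-\frac N2\log(1-\rho^2).
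\end{equation}
\end{lemma}

\begin{IEEEproof}
Subtract the mean from $\bv v$. Put $V_0=\E\|\bv v\|^2/N\le V$ and $q=V(1-\rho)$. If $V_0\le q$, take $\tau=0$.

Otherwise, note that $\frac1{2N}\E\|\bv v-\bv v'\|^2$ is the minimum mean square error per symbol in estimating $\bv v$ from $\bv u$. It is continuous in $\tau$ and equals $V_0$ at zero. The linear estimator bounds it by $V_0/(1+\tau V_0)$. Hence it equals $q$ for some $\tau\le1/q-1/V_0\le\rho/((1-\rho)V)$.

With $\mathsf h$ denoting differential entropy, conditional independence gives
\[
I(T;T')=2I(T;\bv u)-I(T,T';\bv u)=\mathsf h(\bv u)+\mathsf h(\bv u\mid T,T')-2\mathsf h(\bv z).
\]
The pairs $(\bv u,\bv v)$ and $(\bv u,\bv v')$ have the same law. Therefore
\[
\E\|\bv u\|^2=N(1+\tau V_0),\quad \E\langle\bv u,\bv v+\bv v'\rangle=2N\sqrt\tau V_0,\quad \E\|\bv v+\bv v'\|^2=N(4V_0-2q).
\]
Put $x=\tau V_0$ and $b=q/(2V_0-q)$. The best multiple of $\bv v+\bv v'$ approximates $\bv u$ with mean square error $N(1-bx)$. The Gaussian bound on the two entropies gives
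\[
I(T;T')\le\frac N2\log[(1+x)(1-bx)]\le\frac N2\log\frac{(1+b)^2}{4b}=-\frac N2\log(1-\rho_0^2),
\]
where $\rho_0=1-q/V_0\in(0,\rho]$.
\end{IEEEproof}

Let $\varphi=(1+\sqrt{1+4P})/2$, so that $\varphi^2=\varphi+P$. The identity
\[
1+2Ps-\varphi^2s(2-s)=(1-\varphi s)^2
\]
shows that for $L=2$ the minimum in (\ref{DefD}) is attained only at $s=1/\varphi$, and that $R_2(P)=\frac12\log\varphi$. Achievability follows from Theorem \ref{ThmAchievable}.

For the converse, suppose that $P_{es}\to0$ at a rate $r>\frac12\log\varphi$. Apply Lemma \ref{LemmaCoupling} to a uniform message $T$ and its codeword, with $V=P$ and $\rho=1-1/\varphi$. Then $\tau P\le\varphi-1$, and $C(\varphi-1)<r$. Since $T'$ is a randomized guess of $T$ from $\bv u$, F3 gives $\Pr\{T'=T\}\to0$.

Let one user send $T$ with gain $+1$ and another send $T'$ with gain $-1$. The error requirement holds for every pair of distinct messages, so it applies to this dependent pair whenever $T\ne T'$. The receiver thus finds $\{T,T'\}$ with probability tending to one. By Fano's inequality,
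\[
2Nr+\frac N2\log(1-\rho^2)\le H(T,T')\le NC(2P(1-\rho))+o(N).
\]
With $s=1-\rho$, this says $2r\le C(2Ps)+D_2(s)=\log\varphi$, a contradiction.

\subsection{Proof of Theorem \ref{ThmMany}}
\label{AppMany}

Both lower bounds follow from Theorem \ref{ThmAchievable} and $\kappa_L>1/e$. For the upper bounds, fix $0<s<1$ and suppose that $P_{es}\to0$ at rate $r$.

{\bf Step I:} Even $L$

We show that
\begin{equation}
\label{EvenBound}
Lr\le\max\{L(D_L(s)+\tfrac12),\ C(sS)+D_L(s)\}.
\end{equation}
Assume $r>D_L(s)+\frac12$. By appending one symbol that the receiver ignores, we may assume that all codewords have squared norm exactly $NP$. Let $\bv x_1,\dots,\bv x_L$ be independent uniform codewords, multiplied by independent uniform signs. Their characteristic function $\psi$ is real. For $t=1/(1+sS)$ and $\bv\xi\sim\mathcal N(0,tI)$,
\[
\Lambda:=\E\exp\Big(-\frac t2\Big\|\sum_i\bv x_i\Big\|^2\Big)=\E\,\psi(\bv\xi)^L.
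\]
The law of $\bv\xi$ is rotation invariant and $x\mapsto x^L$ is convex. So $\Lambda$ does not increase if $\psi$ is averaged over rotations, which makes the $\bv x_i$ uniform on the sphere.

Apply F2 near the correlation matrix with eigenvalue $s$ along $(1,\dots,1)$ and with all other eigenvalues equal to $(L-s)/(L-1)$. This gives
\begin{equation}
\label{LambdaLower}
\Lambda\ge\exp\big(-N[D_L(s)+tsS/2]-o(N)\big).
\end{equation}
Tuples with a repeated message contribute at most $L^2/M$ to $\Lambda$. This is negligible, since $tsS<1$.

Now consider the signed tuples of distinct messages whose sum has squared norm at most $Np$. Fano's inequality for the uniform law on these tuples shows that there are at most $e^{NC(p)+o(N)}$ of them, uniformly in $p$. Dividing the range of $p$ into intervals of length $1/N$ gives
\[
(2M)^L\Lambda\le\exp\Big(N\max_{p\ge0}[C(p)-tp/2]+o(N)\Big).
\]
The maximum is attained at $p=sS$. Comparison with (\ref{LambdaLower}) proves (\ref{EvenBound}). Letting $S\to\infty$ and then $s\to0$ proves the first claim, since $\frac12\log s+D_L(s)\to\frac12\log\kappa_L$.

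{\bf Step II:} Repeated coupling

Fix $m\ge1$ and $n=2^m\le L$. Write $L=n\ell+b$ with $0\le b<n$, so that $n\ell\ge L/2$. We show that
\begin{equation}
\label{LargeBound}
Lr\le\max\{2m/s,\ C((s+n/L)S)+D_n(s)\}.
\end{equation}
Choose $\beta\in(0,1)$ with $(1-\beta)/(1-\beta/n)=s$, and put
\[
a_i=1-\beta2^{i-m},\qquad V_i=2^i\ell Pa_i/a_0,\qquad \rho_i=1-a_i/a_{i-1}.
\]
Then $V_i=2V_{i-1}(1-\rho_i)$ and $1-\rho_i^2=a_i/a_{i-1}^2$.

Let $T_0$ consist of $\ell$ independent uniform messages with independent uniform signs. For $i=1,\dots,m$, apply Lemma \ref{LemmaCoupling} to $T_{i-1}$ and its signed codeword sum, with parameters $V_{i-1}$ and $\rho_i$. Form $T_i$ by joining $T_{i-1}$ to its copy, with the signs of the copy reversed. The signed sum of $T_i$ has mean square at most $NV_i$, and
\[
H(T_i)-\tfrac N2\log a_i\ge2\big[H(T_{i-1})-\tfrac N2\log a_{i-1}\big].
\]
Since $a_m/a_0=s$ and $1/a_0=(n-s)/(n-1)$, we obtain $H(T_m)\ge N[n\ell r-D_n(s)]$ and $V_m=sn\ell P$.

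Append $b$ independent uniform signed messages. The resulting $L$-tuple has entropy at least $N[Lr-D_n(s)]$, and its sum has mean square at most $N(s+n/L)S$.

{\bf Step III:} The messages are distinct

Assume $Lr>2m/s$. As $a_i\ge sa_0$ and $a_{i-1}\ge\frac12$, the parameter supplied by Lemma \ref{LemmaCoupling} at level $i$ satisfies
\[
\tau_i\le\frac{\beta a_0}{n\ell Pa_ia_{i-1}}\le\frac4{sLP}.
\]
Fix a position in $T_m$, with message $w$. Each block and its copy are exchangeable, so $T_m$ can be generated outward from this position. First draw $w$ uniformly, and draw its sign and the rest of its initial block independently. At level $i$, observe the sum of the current block in noise and draw the neighboring block from the posterior.

At each level the other terms of the sum have already been drawn. Hence all other messages depend on $w$ only through $m$ independent Gaussian observations of its codeword. Their combined signal-to-noise ratio is $P\sum_i\tau_i\le4m/(sL)$, and $C(4m/(sL))\le2m/(sL)<r$. By F3, each other message equals $w$ with probability tending to zero.

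The $L$ messages are therefore distinct with probability tending to one, and Fano's inequality gives (\ref{LargeBound}). It follows that
\[
\limsup_{\min\{L,S\}\to\infty}\big[Lr^*(L,P)-\tfrac12\log S\big]\le-\frac{n-1}2\log\frac{n-s}{n-1}.
\]
The right side tends to $-\frac12$ as $s\to0$ and $m\to\infty$. This proves the second claim.

\subsection{Proof of Lemma \ref{LemmaRigid}}
\label{AppRigid}

Absorb the gains into the codewords and subtract the mean of each codebook. Below, $c$ denotes constants that depend only on $S$. For random vectors $\bv a$ and $\bv b$ we have
\[
\|\E\bv a\bv b^T\|_1^2\le\E\|\bv a\|^2\,\E\|\bv b\|^2,
\]
and Bessel's inequality gives $\|\E\bv a\bv b^T\|_F^2\le\E\|\bv a\|^2$ when $\E\bv b\bv b^T=I$.

Let $\bv v$ be the sum of the transmitted codewords. Consider any joint law of the messages $\bv w$, and write its entropy as $\log M_{\bv h}-J$. Fano's inequality, (\ref{NearCapacity}) and the concavity of $C$ give
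\begin{equation}
\label{AnyLaw}
NC(S)-N\delta-J\le I(\bv w;\bv y)\le NC(S)+\frac{\E\|\bv v\|^2-NS}{2\sigma^2},\qquad\sigma^2=1+S.
\end{equation}

{\bf Step I:} Replacing the output by a Gaussian vector

Take the messages independent and uniform. Then $\E\|\bv v\|^2\le NS$, and the first inequality in (\ref{AnyLaw}) gives $D(P_{\bv y}\|\mathcal N(0,\sigma^2I))\le N\delta$. Talagrand's inequality \cite{Talagrand96} states that a law $\mu$ can be coupled with $\mathcal N(0,I)$ at mean square distance at most $2D(\mu\|\mathcal N(0,I))$. So there is a standard Gaussian vector
\[
\bv g=\bv y/\sigma+\bv e,\qquad \E\|\bv e\|^2\le2N\delta.
\]

Fix an active user $k$ with codeword $\bv x$. Put $\bar{\bv x}=\bv v-\bv x$, $A=\E\bv x\bv g^T$ and $\bar A=\E\bar{\bv x}\bv g^T$. Then $\|A\|_F^2\le NS$, and
\begin{equation}
\label{ACov}
\|A-\Sigma_k/\sigma\|_1\le cN\sqrt\delta,\qquad \|A+\bar A-\E\bv v\bv v^T/\sigma\|_1\le cN\sqrt\delta.
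\end{equation}
Writing $\bv v=\bv y-\bv z$ gives $A+\bar A=(S/\sigma)I-\sigma\E\bv e\bv g^T-\E\bv z\bv e^T$. Hence
\begin{equation}
\label{ASum}
\|A+\bar A-(S/\sigma)I\|_F\le c\sqrt{N\delta}.
\end{equation}
Since $\|\cdot\|_1\le\sqrt N\|\cdot\|_F$, the second bound in (\ref{Rigid}) follows.

{\bf Step II:} Making the messages interfere destructively

Choose an orthogonal matrix $O$ with $\tr(A^T\bar AO)=-\|A^T\bar A\|_1$. Put $\rho=\sqrt\delta/2$ and $\bv g'=\rho O\bv g+\sqrt{1-\rho^2}\,\bv g''$, where $\bv g''$ is an independent standard Gaussian vector.

Draw the message of user $k$ from its conditional law given $\bv g$. Independently, draw the other messages from their joint conditional law given the Gaussian vector, evaluated at $\bv g'$. Both parts keep their uniform laws. By data processing,
\[
J\le I(\bv g;\bv g')=-\tfrac N2\log(1-\rho^2)\le N\rho^2.
\]
Expand $\E[\bv x\mid\bv g]$ and $\E[\bar{\bv x}\mid\bv g]$ in Hermite polynomials. The constant terms vanish, and the linear terms are $A\bv g$ and $\bar A\bv g$. Between $\bv g$ and $\bv g'$, terms of different degrees are uncorrelated, and terms of degree $i$ have correlation at most $\rho^i$. So under the new law,
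\[
\E\langle\bv x,\bar{\bv x}\rangle\le-\rho\|A^T\bar A\|_1+\rho^2NS/2.
\]
Substitution in (\ref{AnyLaw}) gives $\rho\|A^T\bar A\|_1\le\sigma^2N(\delta+\frac32\rho^2)$, and therefore
\begin{equation}
\label{ACross}
\|A^T\bar A\|_1\le cN\sqrt\delta.
\end{equation}

{\bf Step III:} Rounding to a projection

Put $B=\sigma A/S$. We have
\[
(S/\sigma)^2(B^TB-B^T)=A^T\big(A+\bar A-(S/\sigma)I\big)-A^T\bar A.
\]
By (\ref{ASum}) and (\ref{ACross}), $\|B^TB-B^T\|_1\le cN\sqrt\delta$. Mirsky's inequality \cite{Bhatia97} bounds the $\ell_1$ distance between the ordered singular values of two matrices by the trace norm of their difference. So the singular values $b_i$ of $B$ satisfy $\sum_i|b_i^2-b_i|\le cN\sqrt\delta$.

Let $\Pi_k$ project onto the eigenvectors of $B^TB$ with $b_i>\frac12$. Since $|b^2-\mathbf 1\{b>\frac12\}|\le3|b^2-b|$ for all $b\ge0$, we get $\|B^TB-\Pi_k\|_1\le cN\sqrt\delta$. Finally, (\ref{ACov}) gives $\|\Sigma_k/S-B^T\|_1\le cN\sqrt\delta$. The triangle inequality completes the proof.

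\subsection{Proof of Theorem \ref{ThmRegion}}
\label{AppRegion}

{\bf Step I:} Necessity

If $\mathcal R$ is achievable, there is a sequence of codes to which Lemma \ref{LemmaRigid} applies in every state of $\mathcal R$, with $\delta\to0$. Fix such a state $\bv h$ and an active user $k$, and put $t_{k,\bv h}=h_k^2P_k/S(\bv h)$. Taking traces in (\ref{Rigid}) and using the power constraints gives $\tr\Sigma_k=NP_k-o(N)$. The projection $\Pi_{k,\bv h}$ supplied by the lemma therefore satisfies
\[
\rank\Pi_{k,\bv h}=t_{k,\bv h}N+o(N),\qquad \|\Sigma_k-(P_k/t_{k,\bv h})\Pi_{k,\bv h}\|_1=o(N).
\]
Comparing ordered eigenvalues for two states shows that $t_{k,\bv h}$ does not depend on $\bv h$. Call it $t_k$. The projections of user $k$ in different states then differ by $o(N)$ in trace norm. Choosing one of them for each user proves (b).

Fano's inequality, with the other messages fixed, gives
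\[
Nr_k\le\tfrac12\log\det(I+h_k^2\Sigma_k)+o(N)\le Nt_kC(S(\bv h))+o(N).
\]
The numbers $t_k$ of the active users add up to one, and the state is saturated. So $r_k=t_kC(S(\bv h))$ for each active user, which proves (a).

{\bf Step II:} Single-user codes that tolerate weak interference

Let $r<C(S)$. We claim that there are $\nu>0$ and codes of length $n$, rate $r$ and power $S$ whose maximal error probability vanishes even if an unknown vector of norm at most $\nu\sqrt n$ is added to the output.

Draw the codewords uniformly from the sphere of radius $\sqrt{nS}$. Decode to the unique codeword with $\langle\bv y,\bv x\rangle\ge(1-2\alpha)nS$, and put $\nu=\alpha\sqrt S$. When $\bv x$ is sent, decoding succeeds for every admissible added vector provided that
\[
\langle\bv x+\bv z,\bv x\rangle\ge(1-\alpha)nS,\qquad \langle\bv x+\bv z,\bv x'\rangle<(1-3\alpha)nS\quad\text{for all other codewords }\bv x'.
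\]
With probability tending to one, the first condition holds and $\|\bv x+\bv z\|^2=n(1+S+o(1))$. On this event, F1 shows that each $\bv x'$ violates the second condition with probability at most
\[
\big[1-(1-3\alpha)^2S/(1+S)+o(1)\big]^{(n-1)/2}.
\]
For small $\alpha$ the union bound tends to zero. Starting with twice as many codewords and discarding the worse half proves the claim.

{\bf Step III:} Sufficiency

Take projections as in (b). Let $Q_k$ be the sum of $\Pi_j$ over the users $j\ne k$ that share a state of $\mathcal R$ with $k$. By (\ref{Overlap}), $\tr(\Pi_kQ_k\Pi_k)\le K\eta d$. Let $U_k$ be spanned by the eigenvectors of $\Pi_kQ_k\Pi_k$ in the range of $\Pi_k$ with eigenvalue at most $\sqrt\eta$. Then $|\dim U_k/d-t_k|\le\eta+K\sqrt\eta$. Also $\|\Pi_j\bv u\|\le\eta^{1/4}\|\bv u\|$ for $\bv u\in U_k$ and every such $j$.

Begin the slot with $\lceil\sqrt N\rceil$ symbols reserved for each user, in which user $k$ sends $\sqrt{P_k}$ if it is active. These identify $\bv h$ with probability tending to one. The receiver reports a collision if $\bv h\notin\mathcal R$.

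Divide the rest of the slot into blocks of length $d$, and let user $k$ signal inside $U_k$ in every block. By (a), both $S(\bv h)$ and $|h_k|$ are the same in all states of $\mathcal R$ containing $k$. As $\eta\to0$, the available received power per dimension of $U_k$ tends to $h_k^2P_k/t_k=S(\bv h)$. After the receiver projects every block onto $U_k$, the other users contribute a vector of norm $O(\eta^{1/4}\sqrt N)$, whatever their messages.

Choose codes from Step II with power and rate slightly below $S(\bv h)$ and $C(S(\bv h))$, and then take $\eta$ small. User $k$ obtains a rate arbitrarily close to $t_kC(S(\bv h))=r_k$, and $P_{es}\to0$.

\subsection{Proof of Theorem \ref{ThmUndecidable}}
\label{AppUndecidable}

For a finite graph $G$, define
\[
\gamma(G)=\inf\ \max_{uv\in E(G)}\ \frac1d\sum_{a\in\mathbb Z_3}\tr(E^u_aE^v_a).
\]
The infimum is over all $d$ and all projections $E^v_a$ on $\mathbb C^d$ with $\sum_aE^v_a=I$ for every vertex $v$. We use the following result of Culf and Mastel \cite[Theorem 4.14 and its assignment algebra form in Section 8]{Culf25}. There are $\gamma_0>0$ and a computable map from Turing machines to graphs such that $\gamma(G)=0$ if the machine halts, and $\gamma(G)\ge\gamma_0$ otherwise. Their statement uses a weighted average over the edges. The form above follows by deleting the edges of weight zero.

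Given $G$, create a user $(v,a)$ for each vertex and color, and a user $(uv,a)$ for each edge and color. Let $\mathcal E$ consist of all sets
\[
\{(v,0),(v,1),(v,2)\}\qquad\text{and}\qquad\{(u,a),(v,a),(uv,a)\}.
\]

{\bf Step I:} If $\gamma(G)=0$, then $r^*(\mathcal E)=\frac13\log2$

Take projections $E^v_a$ for which the maximum above is at most $\eta^2$. Let $\Pi_{v,a}=E^v_a\oplus E^v_{a+1}\oplus E^v_{a+2}$, regarded as a real projection in dimension $d'=6d$. These projections have rank $d'/3$, and those of one vertex add up to $I$. Also $\tr(\Pi_{u,a}\Pi_{v,a})\le\eta^2d'/3$ for each edge. Let $\Pi_{uv,a}$ have rank $d'/3$ and be orthogonal to both $\Pi_{u,a}$ and $\Pi_{v,a}$. Then
\[
\|\Pi_{u,a}+\Pi_{v,a}+\Pi_{uv,a}-I\|_F^2=2\tr(\Pi_{u,a}\Pi_{v,a})\le\eta^2d'.
\]
Hence (\ref{Assignment}) holds with every $t_k=1/3$, and Theorem \ref{ThmRegion} applies.

{\bf Step II:} If $r^*(\mathcal E)>\frac13\log2-\delta_0$, then $\gamma(G)\le c\sqrt{\delta_0}$

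Here $\delta_0\le1/4$, and $c$ denotes absolute constants. For large $N$ divisible by three, Lemma \ref{LemmaRigid} applies to every state with $S=3$ and $\delta=4\delta_0$. For each user $k$, fix one of the projections that it supplies. This projection is within $cN\sqrt{\delta_0}$ of $\Sigma_k/3$ in trace norm. Taking traces in (\ref{Rigid}) shows that its rank is within $cN\sqrt{\delta_0}$ of $N/3$. Adjust the rank to exactly $N/3$. Then (\ref{Assignment}) and (\ref{Overlap}) hold with $d=N$ and $\eta=c\sqrt{\delta_0}$.

For a vertex $v$, form the square matrix $W=[W_0\ W_1\ W_2]$, where the columns of $W_a$ are an orthonormal basis for the range of $\Pi_{v,a}$. Then $WW^T=\sum_a\Pi_{v,a}$. Let $\tilde W=[\tilde W_0\ \tilde W_1\ \tilde W_2]$ be an orthogonal polar factor of $W$, and let $w_i$ be the singular values of $W$. We have
\[
\|W-\tilde W\|_F^2=\sum_i(w_i-1)^2\le\sum_i|w_i^2-1|\le\eta N.
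\]
The projections $E^v_a=\tilde W_a\tilde W_a^T$ add up to $I$ and satisfy $\|E^v_a-\Pi_{v,a}\|_F\le2\sqrt{\eta N}$. By (\ref{Overlap}), every edge has $\tr(E^u_aE^v_a)=\|E^u_aE^v_a\|_F^2\le25\eta N$. Thus $\gamma(G)\le c\sqrt{\delta_0}$.

Choose $\delta_0$ with $c\sqrt{\delta_0}<\gamma_0$. An algorithm distinguishing the two cases of the theorem would then decide the halting problem.

\begin{thebibliography}{99}

\bibitem{Luo12} J. Luo and A. Ephremides, {\em A New Approach to Random Access: Reliable Communication and Reliable Collision Detection,} IEEE Trans. Inform. Theory, Vol. 58, 2012.

\bibitem{Wang12} Z. Wang and J. Luo, {\em Error Performance of Channel Coding in Random Access Communication,} IEEE Trans. Inform. Theory, Vol. 58, 2012.

\bibitem{Wang11} Z. Wang and J. Luo, {\em Channel Coding in Random Access Communication over Compound Channels,} arXiv:1110.1891, 2011.

\bibitem{Farkas15} L. Farkas and T. K\'oi, {\em Random Access and Source-Channel Coding Error Exponents for Multiple Access Channels,} arXiv:1301.6412, 2013.

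\bibitem{Cai14} N. Cai, {\em The Maximum Error Probability Criterion, Random Encoder, and Feedback, in Multiple Input Channels,} Entropy, Vol. 16, 2014.

\bibitem{Dueck78} G. Dueck, {\em Maximal Error Capacity Regions Are Smaller than Average Error Capacity Regions for Multi-User Channels,} Probl. Control Inform. Theory, Vol. 7, 1978.

\bibitem{Wei21} F. Wei and O. Kosut, {\em A Wringing-Based Proof of a Second-Order Converse for the Multiple-Access Channel under Maximal Error Probability,} Proc. IEEE ISIT, 2021.

\bibitem{Zhang26} R. Zhang, {\em Improved Upper Bound for Lindstr\"om's Unique-Sum Problem,} arXiv:2608.05762, 2026.

\bibitem{Yu26} L. Yu, {\em A Continuous Projection Converse and a Weighted Construction for Uniquely Decodable Code Pairs,} arXiv:2609.33625, 2026.

\bibitem{Polyanskiy17} Y. Polyanskiy, {\em A Perspective on Massive Random-Access,} Proc. IEEE ISIT, 2017.

\bibitem{Jin11} Y. Jin, Y.-H. Kim, and B. Rao, {\em Limits on Support Recovery of Sparse Signals via Multiple-Access Communication Techniques,} IEEE Trans. Inform. Theory, Vol. 57, 2011.

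\bibitem{Ericson88} T. Ericson and L. Gy\"orfi, {\em Superimposed Codes in $R^n$,} IEEE Trans. Inform. Theory, Vol. 34, 1988.

\bibitem{Ordentlich17} O. Ordentlich and Y. Polyanskiy, {\em Low Complexity Schemes for the Random Access Gaussian Channel,} Proc. IEEE ISIT, 2017.

\bibitem{Massey85} J. Massey and P. Mathys, {\em The Collision Channel Without Feedback,} IEEE Trans. Inform. Theory, Vol. 31, 1985.

\bibitem{Network26} {\em The Uncomputability of Gaussian Network Capacity,} arXiv:2612.51166.

\bibitem{Erdos41} P. Erd\H{o}s and P. Tur\'an, {\em On a Problem of Sidon in Additive Number Theory, and on Some Related Problems,} J. London Math. Soc., Vol. 16, 1941.

\bibitem{Sidelnikov74} V. Sidelnikov, {\em New Bounds for Densest Packing of Spheres in $n$-Dimensional Euclidean Space,} Math. USSR Sbornik, Vol. 24, 1974.

\bibitem{Blau18} Y. Blau and T. Michaeli, {\em The Perception-Distortion Tradeoff,} Proc. IEEE CVPR, 2018.

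\bibitem{Liu96} Y. Liu and B. Hughes, {\em A New Universal Random Coding Bound for the Multiple-Access Channel,} IEEE Trans. Inform. Theory, Vol. 42, 1996.

\bibitem{Janson04} S. Janson, K. Oleszkiewicz, and A. Ruci\'nski, {\em Upper Tails for Subgraph Counts in Random Graphs,} Israel J. Math., Vol. 142, 2004.

\bibitem{Polyanskiy14} Y. Polyanskiy and S. Verd\'u, {\em Empirical Distribution of Good Channel Codes with Nonvanishing Error Probability,} IEEE Trans. Inform. Theory, Vol. 60, 2014.

\bibitem{Polyanskiy16} Y. Polyanskiy and Y. Wu, {\em Wasserstein Continuity of Entropy and Outer Bounds for Interference Channels,} IEEE Trans. Inform. Theory, Vol. 62, 2016.

\bibitem{Mancinska16} L. Man\v{c}inska and D. Roberson, {\em Quantum Homomorphisms,} J. Combin. Theory Ser. B, Vol. 118, 2016.

\bibitem{Cabello96} A. Cabello, J. Estebaranz, and G. Garc\'ia-Alcaine, {\em Bell-Kochen-Specker Theorem: A Proof with 18 Vectors,} Phys. Lett. A, Vol. 212, 1996.

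\bibitem{Culf25} E. Culf and K. Mastel, {\em RE-Completeness of Entangled Constraint Satisfaction Problems,} arXiv:2410.21223, version of Feb. 2025.

\bibitem{Ji20} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, {\em MIP$^*$ = RE,} arXiv:2001.04383, 2020.

\bibitem{Muirhead82} R. Muirhead, {\em Aspects of Multivariate Statistical Theory,} Wiley, 1982.

\bibitem{Shannon59} C. Shannon, {\em Probability of Error for Optimal Codes in a Gaussian Channel,} Bell Syst. Tech. J., Vol. 38, 1959.

\bibitem{Talagrand96} M. Talagrand, {\em Transportation Cost for Gaussian and Other Product Measures,} Geom. Funct. Anal., Vol. 6, 1996.

\bibitem{Bhatia97} R. Bhatia, {\em Matrix Analysis,} Springer, 1997.

\end{thebibliography}

\end{document}
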